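# Basis Pursuit on Most Supports at the Coin-Weighing Rate via Explicit Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations $y=X\beta^\star+z$ are needed by $\ell_1$ methods when $X$ is the *adjacency matrix of a bipartite graph* and $\beta^\star\in\mathbb R^p$ has $s$ nonzero coefficients. Optimal expander graphs use of the order of $s\log(p/s)$ observations, and no matrix does better if basis pursuit has to succeed on every support. The answer changes once a fraction $1/s$ of the supports is discarded.

For all $2\le s\le p$, we construct an explicit left-regular graph with
$$n\le (2+o(1))\,\frac{s\log(p/s)}{\log s}+O(s)$$
right vertices, where $o(1)\to0$ as $s\to\infty$. On this graph, noiseless basis pursuit recovers every real vector carried by one of the remaining supports. The bound has the optimal order among 0/1 designs, and it is $O(s)$ when $p$ is polynomial in $s$. When $s\to\infty$ and $s=p^{o(1)}$, the constant 2 cannot be improved by any 0/1 design and *any decoder*. For 0/1 targets, a second polynomial-time decoder attains the constant 2 on most supports also when $s=p^\theta$, $0<\theta<1$.

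We also construct stable graphs with the same order of observations. They give oracle inequalities for the lasso and the Dantzig selector on most supports. When the signal-to-noise ratio exceeds a large constant, the thresholded lasso selects the model approximately from a number of observations that is optimal among 0/1 designs, up to a constant factor and an additive $O(s)$.

## 1 Introduction

This article concerns high-dimensional regression when each observation is the plain sum of some of the unknown coefficients. Such designs occur in pooled testing, in weighing experiments and in sketching. They are described by a bipartite graph, with the $p$ coefficients on the left and the $n$ observations on the right.

Y. de Castro [dC10] proposed *unbalanced expander graphs* as deterministic designs for the lasso and the Dantzig selector. His benchmark is the size $n\asymp s\log(p/s)$ of a random expander, which explicit constructions [GUV09] approach. We take up the question behind this proposal: among all bipartite graphs, how small can $n$ be for an $\ell_1$ method to work?

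### 1.1 The Deterministic Design Matrix

A *graph design* is a matrix $X\in\{0,1\}^{n\times p}$ whose columns all have the same number of ones. We do not divide by this left degree as in [dC10], since that only rescales the noise. A design is *explicit* if a deterministic algorithm writes it down in time polynomial in its dimensions. Columns are indexed by $[p]=\{0,\dots,p-1\}$. Logarithms are natural, and $C$ denotes absolute constants.

#### Exact Recovery

We say that basis pursuit *recovers the support* $S$ if every $\beta^\star$ vanishing outside $S$ is the unique solution of
$$\min_{\beta\in\mathbb R^p}\|\beta\|_1\quad\text{such that}\quad X\beta=X\beta^\star .$$
This is equivalent to the null space property
$$\forall\gamma\in\ker X\setminus\{0\},\qquad\|\gamma_S\|_1<\|\gamma_{S^c}\|_1 .\tag{1}$$

Recovering all supports of size $s$ requires $n\gtrsim s\log(p/s)$, whatever the matrix [LN06, FPRU10]. We therefore ask for most supports, as E. Candès and Y. Plan do [CP09], while keeping signs and magnitudes arbitrary. Let $n^\star(p,s)$ be the least number of rows of a 0/1 matrix on which basis pursuit recovers all but a fraction $1/s$ of the supports of size $s$.

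Our main result (Theorem 2, with the lower bound of Proposition 1) is that
$$n^\star(p,s)\asymp\frac{s\log p}{\log s}\qquad\text{for all }2\le s\le p,\tag{2}$$
and that
$$n^\star(p,s)=(2+o(1))\,\frac{s\log(p/s)}{\log s}\qquad\text{if }s\to\infty\text{ and }\log s=o(\log p).\tag{3}$$
The upper bounds are attained by explicit graph designs. The gain over optimal expanders is of order $\min\{\log s,\log(2p/s)\}$. The right-hand side of (3) is the classical counting bound for coin weighing [ER63, Dja75], which holds even for 0/1 targets and exhaustive search. In the regime of (3), real coefficients and a linear programming decoder thus cost nothing to first order.

If the columns are permuted at random, the same design recovers any *fixed* $s$-sparse vector with probability at least $1-1/s$.

#### Earlier Work

For Gaussian designs and $s\ll p$, basis pursuit needs about $2s\log(p/s)$ observations on a typical support [DT09]. Random sparse graphs behave similarly in experiments [BI08], and some deterministic matrices are now known to share the Gaussian threshold [PC26]. All the guarantees we know for basis pursuit with a 0/1 design need at least the order $s\log(p/s)$. With *real* entries of unbounded precision, A. Barvinok, S. J. Lee and I. Novik [BLN13] obtained, in the language of polytopes, $s^{1+o(1)}$ rows for most signed supports. Their device of replacing a column by a cluster of columns in convex position is used here too.

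In coin weighing, the counting bound is attained for 0/1 targets and $s=p^\theta$ by random designs with exhaustive search [FL20, GHKL22]. For real targets, 0/1 matrices with $O(s\log p/\log s)$ rows that determine the target exist [BM11], but no efficient decoder is supplied. Efficient algorithms of this order are known when the observations are chosen adaptively [Bsh09, Cho13].

The closest non-adaptive result is due to M. Hahn-Klimroth and N. Müller [HM22]. For $s=p^\theta$ and coefficients in a fixed finite set, they come within a constant factor of the bound, using a random spatially coupled design and a dedicated decoder. To our knowledge, (2) is the first non-adaptive polynomial-time scheme of optimal order for real targets. For 0/1 targets, Theorem 3 also removes the constant factor, for every $\theta\in(0,1)$.

#### Uncertainty Principle

The proofs in [dC10] rest on the uncertainty principle of Berinde *et al.* [BGI+08], which bounds $\|\gamma_S\|_1$ by a multiple of $\|X\gamma\|_1$ plus $\frac12\|\gamma_{S^c}\|_1$. We let the factor $\frac12$ approach 1. For any integer $m\ge\log p/\log s$, Theorem 1 gives an explicit graph design with $n\le Csm$ such that, for most supports $S$,
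$$\forall\gamma\in\mathbb R^p,\qquad\|\gamma_S\|_1\le\frac1{\sqrt m}\|X\gamma\|_2+\Big(1-\frac1\kappa\Big)\|\gamma_{S^c}\|_1,\qquad\kappa=C\Big(\frac ps\Big)^{1/m}.\tag{4}$$

Two ideas lead to (4). The first is an identity in the affine plane. It lets a simple graph with about $N$ right vertices imitate integer edge weights almost as large as $\sqrt N$.

The second is a use of these weights. We split the columns into $O(s)$ cells and record moments of order at most two in each cell. This identifies an active column that is alone in its cell. Collisions are resolved by layers of small expander graphs acting on finer and finer cells. The layers shrink geometrically, and so does the interference they create.

### 1.2 Error Prediction and Model Selection

Let $y=X\beta^\star+z$, where $X$ satisfies (4) and the $z_i$ are independent $\mathcal N(0,\sigma^2)$ variables.

#### The Lasso

For a set $S$ satisfying (4), the lasso $\beta^l$ obeys, with high probability,
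$$\|\beta^l-\beta^\star\|_1\le C\Big(\frac ps\Big)^{1/m}\big(\sigma\sqrt s+\|\beta^\star_{S^c}\|_1\big).$$
Suppose that the support is uniformly random and that the nonzero coefficients have magnitude at least $\mu$. Put $\mathrm{snr}=s\mu^2/\sigma^2$ and assume $\mathrm{snr}\ge2$. With a suitable $m$, the thresholded lasso misclassifies at most $Cs\,\mathrm{snr}^{-1/4}$ variables, with probability at least $1-1/s$, from
$$n\le C\Big(s+\frac{s\log(p/s)}{\log\min\{s,\mathrm{snr}\}}\Big)\tag{5}$$
observations. For $p\ge16s$, the second term is needed by every 0/1 design and every estimator that makes at most $s/4$ errors with probability $1/2$. A trade-off of this type, with real designs and a special decoder, appears in [PW12].

#### The Dantzig Selector

The same inequality (4) gives oracle inequalities for the Dantzig selector, with weaker noise terms (Theorem 5).

#### Limitations

The absolute constants are large, and we have not optimized them. Our graphs have high left degree and are not themselves expanders. We prove no noise bound for the graphs that attain the constant 2. When $s=p^\theta$, we determine $n^\star$ only up to a constant factor.

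### 1.3 Organization of the paper

Section 2 shows how a simple graph imitates a weighted one. Section 3 builds the stable design and proves (4). Section 4 proves (2) and (3) and treats 0/1 targets. Sections 5 and 6 deal with the lasso and the Dantzig selector.

## 2 Weighted Edges from the Affine Plane

An *$(N,Q)$-block* is a matrix with $N$ rows and entries in $\{0,1,\dots,Q\}$ that has at most one nonzero entry in each column. Writing the entries in binary would multiply the number of rows by $\log_2Q$. The next lemma avoids this factor.

**Lemma 1 (Removing the Weights)** — *Let $W$ be an $(N,Q)$-block, and let $q$ be a power of two with $q^2\ge N$ and $q\ge Q$.*

*(a) There is an explicit graph design $A$ with $N+2Qq$ rows such that every row of $W$ is an explicit linear combination of rows of $A$.*

*(b) There is an explicit graph design $A$ with $9q^2$ rows such that $\|W\gamma\|_2\le2\|A\gamma\|_2$ for all $\gamma$.*

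**Proof** — Identify the rows of $W$ with distinct points of $\mathbb F_q^2$. Column $j$ has the value $t_j$ at a point $x_j$ and vanishes elsewhere. Fix an ordered list of $Q$ slopes in $\mathbb F_q$, and consider only the $Qq$ lines with these slopes. The *pencil* of $j$ consists of the $t_j$ lines through $x_j$ having the first $t_j$ slopes.

Define two 0/1 matrices. For a line $\ell$, let $R_{\ell j}=1$ if $\ell$ belongs to the pencil of $j$. For a point $x$, let $P_{xj}=1$ if $x\ne x_j$ and $x$ lies on a line of that pencil. A point other than $x_j$ lies on at most one such line, so
$$\sum_{\ell\ni x}R_{\ell j}-P_{xj}=t_j\,\mathbf 1\{x=x_j\}.\tag{6}$$

(a) Keep all the rows of $R$, and the $N$ rows of $P$ that correspond to rows of $W$. By (6), they span the rows of $W$. Column $j$ has at most $t_j+t_j(q-1)\le Qq$ ones. Add $Qq$ rows, filled so that every column has exactly $Qq$ ones.

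(b) We may take $Q=q$. Let $R_a$ consist of the $q$ rows of $R$ with slope $a$. Put $g_a=R_a\gamma$, and let $G_a$ be the sum of the entries of $g_a$. For a uniform random point $x$, the lines of the various slopes through $x$ are uniform and pairwise independent. Computing the mean and variance of $\sum_{\ell\ni x}(R\gamma)_\ell$ gives
$$\sum_x\Big(\sum_{\ell\ni x}(R\gamma)_\ell\Big)^2\le\Big(\sum_aG_a\Big)^2+q\sum_a\|g_a\|_2^2\le q\sum_aG_a^2+\sum_a\|Hg_a\|_2^2,$$
where $H$ is the $q\times q$ Hadamard matrix with entries $\pm1$.

Let $T$ consist of $P$, of all the matrices $HR_a$, and of $q$ copies of each row $\mathbf 1^TR_a$. It has $3q^2$ rows. Its entries are $0$ or $\pm1$, because each column of $R_a$ has at most one nonzero entry. By (6) and the last display, $\|W\gamma\|_2^2\le2\|T\gamma\|_2^2$.

Replace each row of $T$ by the three indicator rows of the values $1$, $-1$ and $0$. The resulting matrix $A$ has left degree $3q^2$, and $\|T\gamma\|_2^2\le2\|A\gamma\|_2^2$. □

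Unions of lines through a point are the partial spreads of J. Dillon [Dil74]. The detecting matrices of B. Lindström [Lin65] and of D. Cantor and W. Mills [CM66] also extract large weights from 0/1 rows. They do so in triangular form, with extra terms that are removed by successive decoding. Identity (6) has no extra terms, which is what basis pursuit needs.

Stacking graph designs gives a graph design, and we use this without comment.

## 3 Uncertainty Principle

Fix $2\le s\le p$, and let $h$ be the least integer with $2^h\ge256s$. For each *level* $k\in\{0,\dots,h\}$:

- a *$k$-cell* is a residue class of $[p]$ modulo $2^{h+4k}$;
- a *$k$-district* is a residue class of $[p]$ modulo $2^{h-k}$.

As $k$ grows, cells split and districts merge. A $k$-district contains at most $2^{5k}$ $k$-cells. The districts of all levels are the nodes of a binary tree, whose root has level $h$.

**Definition 1 (Admissible Set)** — *A set $S\subset[p]$ is admissible if each $i\in S$ can be given a level $k_i$ so that*

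*(i) $i$ is the only point of $S$ in its $k_i$-cell;*

*(ii) two points with the same level $k$ lie in different $k$-districts.*

**Lemma 2 (Most Supports are Admissible)** — *Let $S$ be a random subset of $[p]$ such that $\mathbb P(I\subset S)\le(s/p)^{|I|}$ for every $I\subset[p]$. Then $S$ is admissible with probability at least $1-1/(128s)$. This applies in particular to a uniform set of size $s$.*

**Proof** — If $p\le2^h$, take $k_i=0$ for all $i$. Assume $p>2^h$. For $i\in S$, let $e(i)$ be the least $k\ge0$ such that no other point of $S$ is congruent to $i$ modulo $2^{h+4k}$.

At most $p^22^{-3h}$ pairs are congruent modulo $2^{3h}$. Hence, outside an event of probability $s^22^{-3h}\le2^{-h}$, we have $e(i)\le\lceil h/2\rceil$ for all $i\in S$. Assume this.

Join each $i\in S$ to the nodes of the tree that contain it and have level at least $e(i)$. A matching of $S$ into the nodes proves admissibility. If there is none, Hall's theorem gives a set $I_0\subset S$ whose neighborhood $U$ has size $u<|I_0|$. The set $U$ is a subtree containing the root, and $u>h/2$.

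Fix such a subtree $U$. Let $k_U(j)$ be the least level of a node of $U$ containing $j$. This function is constant on $0$-cells. Partition $[p]$ as follows:

- if $k_U(j)=0$, the part of $j$ is its $0$-cell (first kind);
- otherwise, the part of $j$ is its $(k_U(j)-1)$-cell (second kind).

The set $I=\{i\in S:e(i)\ge k_U(i)\}$ contains $I_0$, so $|I|>u$. If a part of the second kind meets $I$, then it contains at least two points of $S$, and all of them belong to $I$.

Put $\nu_E=128s|E|/p$ for each part $E$. We sum $(s/p)^{|I|}$ over all sets $I$ of size greater than $u$ that meet no part of the second kind in exactly one point. This bounds the probability that $U$ arises by
$$128^{-u-1}\prod_{E\text{ of first kind}}e^{\nu_E}\prod_{\substack{E\text{ of second kind}\\|E|\ge2}}\big(e^{\nu_E}-\nu_E\big).$$

A $k$-cell occurring in these products has modulus less than $p$. Hence $|E|\le2p\,2^{-h-4k}$ and $\nu_E\le2^{-4k}$. Also, $e^\nu-\nu\le e^{\nu^2}$ on $[0,1]$. A node of $U$ of level $0$ therefore contributes at most $1$ to the logarithm of the products. A node of level $k\ge1$ contains at most $2^k2^{4(k-1)}$ cells of level $k-1$, so it contributes at most $2^k2^{-4(k-1)}\le2$. The probability is thus at most $128^{-u-1}e^{2u}$.

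There are at most $4^u$ rooted subtrees with $u$ nodes, and $4e^2/128<1/4$. Summing over $u>h/2$ gives at most $2^{-h}$. The total failure probability is at most $2^{1-h}\le1/(128s)$. □

**Theorem 1 (Uncertainty Principle)** — *Let $2\le s\le p$, and let $m\ge\log p/\log s$ be an integer. There is an explicit graph design $X$ with $sm\le n\le Csm$ rows such that (4) holds for every admissible set $S$.*

The small expanders in the proof are the Reed–Solomon graphs of [KS64, DeV07]. Layers of geometrically decreasing size are familiar from iterative sparse recovery, see [GLPS12]. Here all the layers enter a single inequality.

**Proof** — *Step 1: the moments.* Justesen codes [Jus72] give an explicit map $\mathrm{Enc}:\{0,1\}^{52m}\to\{0,1\}^M$, with $52m\le M\le Cm$, such that distinct messages have codewords differing in at least $\delta M$ positions. Here $\delta\in(0,1]$ is an absolute constant.

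Let $r=1+\lfloor\log_2(p/s)/(52m)\rfloor$. Then
$$9^r\le9(p/s)^{1/(16m)}\le9s^{1/16}.\tag{7}$$
Cut the binary expansion of $\lfloor j/2^h\rfloor$ into $r$ words $w_1(j),\dots,w_r(j)$ of $52m$ bits, starting from the least significant bit. For $1\le a\le M$, set
$$f_a(j)=\sum_{b=1}^r3^{-b}\,\mathrm{Enc}(w_b(j))_a\in[0,\tfrac12],\qquad\Delta(i,j)=\frac1M\sum_{a=1}^M\big(f_a(i)-f_a(j)\big)^2 .$$

Suppose that $i\equiv j$ modulo $2^h$, but not modulo $2^{h+4\ell}$. The first word on which they differ has an index $b\le\min\{r,1+\ell/13\}$. For at least $\delta M$ values of $a$, we have $|f_a(i)-f_a(j)|\ge3^{-b}/2$. Since $9^{1/13}\le2^{1/4}$, this and (7) give
$$\Delta(i,j)\ge\frac\delta{36}\max\big\{2^{-\ell/4},\,(p/s)^{-1/m}\big\}.\tag{8}$$

Let $\mathcal F$ be the list of the $3M$ functions $1,f_a,f_a^2$, for $1\le a\le M$. Their values are multiples of $9^{-r}$ in $[0,1]$. Put $\phi(j)=(3M)^{-1/2}(f(j))_{f\in\mathcal F}$, so that $\|\phi(j)\|_2\le1$. Expanding the squares gives
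$$1-\Delta(i,j)=\langle\psi(i),\phi(j)\rangle,\qquad\psi(i)=\sqrt{3/M}\,\big(1-f_a(i)^2,\ 2f_a(i),\ -1\big)_{a\le M},\tag{9}$$
and $\|\psi(i)\|_2\le3$.

*Step 2: the design.* Let $\eta=10^{-4}\delta$ and $\eta_k=\eta2^{-k/4}$. Let $q_k$ be the least power of two with $q_k\ge19/\eta_k$. Since $q_k^{20}\ge2^{5k}$, we can give the $k$-cells $E$ of each $k$-district distinct polynomials $\pi_E$ of degree at most 19 over $\mathbb F_{q_k}$.

For $x\in\mathbb F_{q_k}$, set $g_{k,x}(j)=(D,\pi_E(x))$, where $D$ and $E$ are the $k$-district and the $k$-cell of $j$. This map takes its values in a set of size $N_k=2^{h-k}q_k\ge10^5s^{1/4}$.

Let $u_k$ be the least power of two with $u_k^2\ge N_k$. By (7), $u_k\ge9^r$. Let $t_k$ be the largest multiple of $9^r$ not exceeding $u_k$, so that $t_k\ge\sqrt{N_k}/2$.

For each level $k$, each $x\in\mathbb F_{q_k}$ and each $f\in\mathcal F$, consider the $(N_k,u_k)$-block whose column $j$ has the entry $t_kf(j)$ in row $g_{k,x}(j)$. Apply Lemma 1(b) to every block, and stack the results to form $X$. Then $n=27M\sum_kq_ku_k^2\ge sm$, and
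$$n\le CM\sum_k2^{h-k}q_k^2\le CM2^h\sum_k2^{-k/2}\le Csm .$$

*Step 3: one layer.* Fix $\gamma\in\mathbb R^p$. For a cell $E$ and a value $v$, write
$$\Gamma(E)=\sum_{j\in E}\gamma_j\phi(j),\qquad Y_{k,x}(v)=\sum_{j:\,g_{k,x}(j)=v}\gamma_j\phi(j).$$
Lemma 1(b) gives $3Mt_k^2\sum_{x,v}\|Y_{k,x}(v)\|_2^2\le4\|X\gamma\|_2^2$. Hence
$$\sum_{x,v}\|Y_{k,x}(v)\|_2^2\le\frac{16}{3MN_k}\|X\gamma\|_2^2 .\tag{10}$$

Let $S$ be admissible, and let $E_i$ be the $k_i$-cell of $i\in S$. Two cells are nested or disjoint, so the $E_i$ are pairwise disjoint by (i).

Take $i$ with $k_i=k$, and let $D_i$ be its $k$-district. Distinct polynomials $\pi_E$ agree at no more than $19\le\eta_kq_k$ points. Averaging over $x$, we get
$$\|\Gamma(E_i)\|_2\le\frac1{q_k}\sum_x\|Y_{k,x}(g_{k,x}(i))\|_2+\eta_k\sum_{k\text{-cells }E\subset D_i}\|\Gamma(E)\|_2 .$$
We sum over all $i$ with $k_i=k$. By (ii), their districts are distinct. So the pairs $(x,g_{k,x}(i))$ are distinct, and there are at most $N_k$ of them. The Cauchy–Schwarz inequality and (10) yield
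$$\sum_{i:\,k_i=k}\|\Gamma(E_i)\|_2\le\eta_k\Big(\frac{\|X\gamma\|_2}{\sqrt M}+G_k\Big),\qquad G_k=\sum_{k\text{-cells }E}\|\Gamma(E)\|_2 .\tag{11}$$

*Step 4: summing the layers.* Put $V=\sum_{i\in S}\|\Gamma(E_i)\|_2$. We attach two numbers to each $j\notin S$.

- If $j\in E_i$, let $\ell_j$ be the least $\ell$ such that $j\not\equiv i$ modulo $2^{h+4\ell}$, and let $\Delta_j=\Delta(i,j)$.
- If $j$ lies in no $E_i$, let $\ell_j=0$ and $\Delta_j=1$.

In both cases, $\Delta_j$ satisfies the lower bound (8) with $\ell=\ell_j$.

To bound $G_k$, move each term $\gamma_j\phi(j)$ with $j\in E_i$ to the $k$-cell of $i$, and delete the terms lying in no $E_i$. After this operation, the norms of the cell sums add up to at most $V$. A term is affected only if $j\notin S$ and $\ell_j\le k$, and it then changes the total by at most $2|\gamma_j|$. Therefore
$$G_k\le V+2\sum_{j\notin S:\ \ell_j\le k}|\gamma_j| .$$
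We have $\sum_{k\ge\ell}\eta_k\le7\eta2^{-\ell/4}$. Summing (11) over $k$ gives
$$V\le7\eta\Big(\frac{\|X\gamma\|_2}{\sqrt M}+V\Big)+14\eta\sum_{j\notin S}2^{-\ell_j/4}|\gamma_j| .$$
Since $7\eta\le1/2$ and $84\eta\le\delta/72$, inequality (8) implies
$$3V\le\frac3{\sqrt M}\|X\gamma\|_2+\frac12\sum_{j\notin S}\Delta_j|\gamma_j| .$$

Finally, (9) gives $\langle\psi(i),\Gamma(E_i)\rangle=\gamma_i+\sum_{j\in E_i\setminus\{i\}}(1-\Delta_j)\gamma_j$. Hence
$$\|\gamma_S\|_1\le3V+\sum_{j\notin S}(1-\Delta_j)|\gamma_j|\le\frac3{\sqrt M}\|X\gamma\|_2+\sum_{j\notin S}\Big(1-\frac{\Delta_j}2\Big)|\gamma_j| .$$
As $M\ge52m$, the bound (8) gives (4) with $\kappa=(72/\delta)(p/s)^{1/m}$. □

## 4 Exact Recovery via Basis Pursuit

Inequality (4) implies (1). Theorem 1 and Lemma 2 therefore already give the upper bound in (2). We now obtain the sharp constant. Write
$$\varepsilon_s=C\,\frac{\log\log(4s)}{\log s}.$$

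**Theorem 2 (Exact Recovery)** — *For all $2\le s\le p$, there is an explicit graph design with*
$$n\le(2+\varepsilon_s)\frac{s\log(p/s)}{\log s}+Cs$$
*rows on which basis pursuit recovers all but a fraction $1/s$ of the supports of size $s$.*

The proof uses Theorem 1 only to find the residues of the support modulo a number of size $s^{O(1)}$. Once they are known, each further digit of the indices is obtained from a linear system with $(1+o(1))s$ equations. By Lemma 1(a), a digit can have size $s^{1/2-o(1)}$.

Let $s$ be larger than an absolute constant $s_0$, and set
$$L=\lceil\log_2s\rceil,\quad B=\lceil s/L^4\rceil,\quad K=L^4+2L^3,\quad Q=\lfloor\sqrt B/L\rfloor,\quad p_0=2^{6L}B\le s^8 .$$
Then
$$KB=\big(1+O(1/L)\big)s,\qquad\log Q=\tfrac12\log s-O(\log\log s).\tag{12}$$
By Lemma 1(a), with $q<2\sqrt B$, a $(B,Q)$-block costs at most $(1+4/L)B$ rows.

The *bucket* of $j$ is $j\bmod B$, and its *class* is $c(j)=j\bmod p_0$. We identify a class with a triple $(b,x,x')$, where $b$ is its bucket and $x,x'\in\mathbb F_{2^{3L}}$. Following [AGHP92], we attach to it the vector
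$$v(c)=\big(\mathrm{Tr}(x^ax')\big)_{0\le a<K}\in\{0,1\}^K .$$
Let $F$ be the $KB\times p_0$ matrix whose column $c$ has the entry $v_a(c)$ in row $(a,b)$ for each $a$, and zeros elsewhere.

**Lemma 3 (Balanced Buckets)** — *Let $s\ge s_0$, and let $S$ be uniform among the subsets of $[p]$ of size $s$. With probability at least $1-1/(2s)$, every bucket contains at most $L^4+L^3$ points of $S$ and, if $p>p_0$, the $s$ columns $F_{c(i)}$, $i\in S$, are linearly independent over $\mathbb R$.*

**Proof** — The load of a bucket is hypergeometric, with mean at most $L^4+1$. Chernoff's bound, which holds for sampling without replacement [Hoe63], shows that it exceeds $L^4+L^3$ with probability at most $e^{-L^2/4}$.

Let $p>p_0$. For a nonzero $\xi\in\mathbb F_2^K$ and uniform $(x,x')$,
$$\mathbb E(-1)^{\langle\xi,v\rangle}=\mathbb P\Big(\sum_a\xi_ax^a=0\Big)\le K2^{-3L}.$$
By Fourier inversion, $v$ falls in a given subspace of codimension at least $L^3$ with probability at most $\alpha=2^{-L^3}+K2^{-3L}$.

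Reveal the points of $S$ one at a time. Call a step *bad* if the bucket of the new point contains at most $L^4+L^3$ earlier points and its vector lies in the $\mathbb F_2$-span of theirs. Given the past, at most a fraction $\alpha$ of the classes make the step bad. Each class has conditional probability at most $(2p/p_0)/(p-s)\le4/p_0$.

An overloaded bucket or a bad step thus occurs with probability at most $Be^{-L^2/4}+4s\alpha\le1/(2s)$. Otherwise the columns are independent over $\mathbb F_2$, and hence over $\mathbb R$. □

**Proof of Theorem 2** — If $s<s_0$ or $p\le p_0$, apply Theorem 1 with $m=\lceil\log p/\log s\rceil$ and enlarge the constants. Assume now that $s\ge s_0$ and $p>p_0$.

*The design.* Let $X^0$ be the design of Theorem 1 for $p_0$ columns, sparsity $2s$ and $m=8$. The first part of $X$ has $X^0_{c(j)}$ as its column $j$. It uses $O(s)$ rows.

Let $t(j)\in\{0,\dots,Q-1\}^D$ be the vector of digits of $j$ in base $Q$, where $D=\lceil\log p/\log Q\rceil$. The integer $\|t(j)\|_2^2<DQ^2$ can be written with $D'\le3+D/\log Q$ digits in base $Q$. We call these $D+D'$ functions of $j$ the *digit functions*.

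For each digit function $f$ and each $a<K$, take the $(B,Q)$-block whose column $j$ has the entry $v_a(c(j))f(j)$ in row $j\bmod B$. Apply Lemma 1(a) to these blocks and append the results to $X$. By (12),
$$n\le(D+D')KB\Big(1+\frac4L\Big)+Cs\le(2+\varepsilon_s)\frac{s\log(p/s)}{\log s}+Cs .$$

*The good supports.* Let $S$ be uniform of size $s$, and put $\bar S=c(S)$. A class has at most $2p/p_0$ elements, so $\mathbb P(I\subset\bar S)\le(2s/p_0)^{|I|}$ for every $I\subset[p_0]$. By Lemmas 2 and 3, with probability at least $1-1/s$, the set $\bar S$ is admissible for $X^0$ and the columns $F_{c(i)}$, $i\in S$, are independent. In particular, the classes $c(i)$ are then distinct. Fix such an $S$.

*The null space property.* Let $X\gamma=0$ and $\|\gamma_S\|_1\ge\|\gamma_{S^c}\|_1$. We show that $\gamma=0$. Put
$$\bar\gamma_c=\sum_{j:\,c(j)=c}\gamma_j,\qquad J_i=\{j\ne i:c(j)=c(i)\},\qquad\omega=\sum_{j:\,c(j)\notin\bar S}|\gamma_j| .$$
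Since $X^0\bar\gamma=0$, inequality (4) for $X^0$ gives $\|\bar\gamma_{\bar S}\|_1\le(1-1/\kappa)\omega$. Summing the inequalities
$$|\gamma_i|\le|\bar\gamma_{c(i)}|+\sum_{j\in J_i}|\gamma_j|,\qquad i\in S,\tag{13}$$
we get $\|\gamma_S\|_1\le\|\gamma_{S^c}\|_1-\omega/\kappa$. Hence $\omega=0$ and $\bar\gamma=0$, and every inequality (13) is an equality. For each $i\in S$, the nonzero $\gamma_j$ with $j\in J_i$ therefore have a common sign.

For each digit function $f$, the vector $\big(\sum_{c(j)=c}\gamma_jf(j)\big)_c$ lies in the kernel of $F$. It is supported on $\bar S$ because $\omega=0$, so it vanishes. For fixed $i$, the function $j\mapsto\|t(j)-t(i)\|_2^2$ is a linear combination of the digit functions and the constant 1. Consequently,
$$\sum_{j\in J_i}\gamma_j\,\|t(j)-t(i)\|_2^2=0 .$$
The weights are positive, so $\gamma_j=0$ on $J_i$. Then $\gamma_i=0$ as well, and (1) is proved. □

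For 0/1 targets, the term $Cs$ can essentially be removed. We replace basis pursuit by the classical power-sum decoder of BCH codes.

**Theorem 3 (Binary Targets)** — *For $s_0\le s\le p$, there is an explicit graph design with*
$$n\le(2+\varepsilon_s)\,\frac{s\,\big(\log(p/s)+C\log\log s\big)}{\log s}$$
*rows, and a polynomial-time algorithm that finds $S$ from $X\mathbf 1_S$ for all but a fraction $1/s$ of the supports of size $s$.*

**Proof** — Let $\varpi$ be the least prime larger than $K$ and $\lceil p/B\rceil$. Within a bucket, the labels $x_j=1+\lfloor j/B\rfloor$ are distinct and nonzero modulo $\varpi$. Set
$$w(j)=\sum_{a=1}^K(x_j^a\bmod\varpi)\,(K\varpi)^{a-1}<(K\varpi)^K .$$
For each base-$Q$ digit of $w$, take the $(B,Q)$-block whose column $j$ has that digit of $w(j)$ in row $j\bmod B$, and apply Lemma 1(a). This uses at most $\lceil K\log(K\varpi)/\log Q\rceil(1+4/L)B$ rows. Since $\log(K\varpi)\le\log(p/s)+C\log\log s$, the bound on $n$ follows from (12).

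From $X\mathbf 1_S$ we compute, for each bucket, the sum of $w(j)$ over the points of $S$ in it. By Lemma 3, we may assume that every bucket has at most $K$ such points. There is then no carry in base $K\varpi$, so we obtain the power sums $\sum_jx_j^a$ modulo $\varpi$ for $1\le a\le K$. Since $K<\varpi$, Newton's identities give the polynomial $\prod_j(1-x_jZ)$ over $\mathbb F_\varpi$. We find its roots by trial. □

The matching lower bound is the counting argument of [ER63, Dja75], which we include for completeness.

**Proposition 1 (Counting Bound)** — *Let $X\in\{0,1\}^{n\times p}$. If some map returns $S$ from $X\mathbf 1_S$ for at least half of the supports of size $s$, then*
$$n\ge\frac{2s\log(p/s)-2\log4}{\log(40s)} .$$

**Proof** — For uniform $S$, each entry of $y=X\mathbf 1_S$ is hypergeometric, with variance at most $s/4$. By Markov's inequality, $\|y-\mathbb Ey\|_2^2\le ns$ with probability at least $3/4$. So a ball of radius $\sqrt{ns}$ contains at least $\frac14\binom ps\ge\frac14(p/s)^s$ integer points. By comparing volumes, it contains at most $\big(2\pi e(\sqrt s+\frac12)^2\big)^{n/2}\le(40s)^{n/2}$ of them. □

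If basis pursuit recovers a support of size $s$, the corresponding columns are independent, so $n\ge s$. Together with Theorem 2 and Proposition 1, this proves (2) and (3). Theorem 3 is sharp to first order whenever $s\to\infty$ and $\log(p/s)/\log\log s\to\infty$.

## 5 Oracle Inequalities for the Lasso

From now on, $y=X\beta^\star+z$ with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. The lasso [Tib96] is any minimizer
$$\beta^l\in\arg\min_{\beta\in\mathbb R^p}\big\{\|y-X\beta\|_2^2+\lambda\|\beta\|_1\big\}.$$
We pass from an uncertainty principle to an oracle inequality along the lines of [dC10].

**Theorem 4** — *Let $X$ and $\kappa$ be as in Theorem 1, and take $\lambda=4\sigma\sqrt{nm}$. With probability at least $1-e^{-n/2}$, for every $\beta^\star\in\mathbb R^p$ and every admissible $S$,*
$$\|X\beta^l-X\beta^\star\|_2^2\le64\sigma^2n+4\lambda\|\beta^\star_{S^c}\|_1,$$
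$$\|\beta^l-\beta^\star\|_1\le\kappa\Big(24\sigma\sqrt{n/m}+5\|\beta^\star_{S^c}\|_1\Big).$$

**Proof** — Set $\zeta=2\sigma\sqrt n$ and $\tau=m^{-1/2}$, so that $\lambda\tau=2\zeta$. By Gaussian concentration, $\|z\|_2\le\zeta$ with probability at least $1-e^{-n/2}$. We work on this event.

Write $\gamma=\beta^l-\beta^\star$, $\rho=\|X\gamma\|_2$ and $b=\|\beta^\star_{S^c}\|_1$. Comparing the criterion at $\beta^l$ and at $\beta^\star$ gives
$$\rho^2\le2\zeta\rho+\lambda\big(\|\gamma_S\|_1-\|\gamma_{S^c}\|_1+2b\big).$$
Insert (4) and use $4\zeta\rho\le\rho^2/2+8\zeta^2$. We obtain
$$\frac{\rho^2}2+\frac\lambda\kappa\|\gamma_{S^c}\|_1\le8\zeta^2+2\lambda b .$$
This proves the first claim. It also gives $\|\gamma_{S^c}\|_1\le\kappa(4\tau\zeta+2b)$ and $\tau\rho\le4\tau\zeta+b$. By (4) again,
$$\|\gamma\|_1\le2\|\gamma_{S^c}\|_1+\tau\rho\le\kappa(12\tau\zeta+5b).\qquad\square$$

The proof uses only the bound on $\|z\|_2$, so it covers any noise satisfying that bound. Suppose that $p$ is polynomial in $s$, that $m$ is bounded, and that $\beta^\star$ is supported on an admissible set. The squared prediction error is then $O(\sigma^2s)$, the order achieved by least squares on the true support. The vector $y$ itself predicts equally well in this case. The substance of the theorem is that the coefficients can still be estimated from so few observations.

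**Proposition 2 (Model Selection)** — *Let the support $S$ of $\beta^\star$ be uniform among the sets of size $s$, with $|\beta^\star_i|\ge\mu$ on $S$. Assume that $\mathrm{snr}=s\mu^2/\sigma^2\ge2$. Take $X$ and $\lambda$ as in Theorem 4, with*
$$m=\Big\lceil\frac{\log p}{\log s}+\frac{4\log(p/s)}{\log\mathrm{snr}}\Big\rceil .$$
*Then (5) holds. With probability at least $1-1/s$, the set $\widehat S=\{j:|\beta^l_j|\ge\mu/2\}$ satisfies*
$$|\widehat S\,\triangle\,S|\le Cs\,\mathrm{snr}^{-1/4}.$$
*In particular, $\widehat S=S$ on this event if $\mathrm{snr}>(Cs)^4$.*

**Proof** — The bound (5) follows from $n\le Csm$. By Lemma 2, the conclusion of Theorem 4 applies to $S$ except with probability $1/(128s)+e^{-s/2}\le1/s$. Our choice of $m$ gives $\kappa\le C\,\mathrm{snr}^{1/4}$, so
$$\|\beta^l-\beta^\star\|_1\le C\,\mathrm{snr}^{1/4}\sigma\sqrt s=C\mu s\,\mathrm{snr}^{-1/4}.$$
Each misclassified variable contributes at least $\mu/2$ to this norm. □

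A standard information argument shows that the second term in (5) is necessary.

**Proposition 3 (Lower Bound)** — *Let $s\ge2$, $p\ge16s$ and $X\in\{0,1\}^{n\times p}$. Let $\beta^\star=\mu\mathbf 1_S$, with $S$ uniform of size $s$. If an estimator satisfies $|\widehat S\triangle S|\le s/4$ with probability at least $1/2$, then*
$$n\ge\frac{s\log(p/s)}{4\log\min\{6s,\ 1+\mathrm{snr}/4\}} .$$

**Proof** — At most $(4ep/s)^{s/4}\le(p/s)^{s/2}$ sets lie within distance $s/4$ of a given set. Fano's inequality gives
$$I(S;y)\ge\frac s4\log(p/s)-\log2\ge\frac s8\log(p/s).$$
Each entry of $X\mathbf 1_S$ is an integer variable with variance at most $s/4$. Its entropy is at most $\frac12\log\big(2\pi e(\frac s4+\frac1{12})\big)\le\frac12\log(6s)$, so $I(S;y)\le\frac n2\log(6s)$. The capacity of the Gaussian channel also gives $I(S;y)\le\frac n2\log(1+\mathrm{snr}/4)$. □

## 6 Prediction and Selection via the Dantzig Selector

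The Dantzig selector [CT07] is any minimizer
$$\beta^d\in\arg\min_{\beta\in\mathbb R^p}\|\beta\|_1\quad\text{such that}\quad\|X^T(y-X\beta)\|_\infty\le\lambda .$$

**Theorem 5** — *Let $X$ and $\kappa$ be as in Theorem 1, and take $\lambda=2\sigma\sqrt{n\log p}$. With probability at least $1-1/p$, for every $\beta^\star\in\mathbb R^p$ and every admissible $S$,*
$$\|\beta^d-\beta^\star\|_1\le18\kappa^2\lambda/m+8\kappa\|\beta^\star_{S^c}\|_1,$$
$$\|X\beta^d-X\beta^\star\|_2^2\le C\kappa^2\sigma^2s\log p+16\kappa\lambda\|\beta^\star_{S^c}\|_1 .$$

**Proof** — The columns of $X$ have Euclidean norm at most $\sqrt n$. A union bound gives $\|X^Tz\|_\infty\le\lambda$ with probability at least $1-1/p$, and on this event $\beta^\star$ is feasible.

Put $\gamma=\beta^d-\beta^\star$, and define $\rho$, $\tau$ and $b$ as in the proof of Theorem 4. Since $\|\beta^d\|_1\le\|\beta^\star\|_1$, we have $\|\gamma_{S^c}\|_1\le\|\gamma_S\|_1+2b$. With (4), this gives $\|\gamma_{S^c}\|_1\le\kappa(\tau\rho+2b)$, and then
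$$\|\gamma\|_1\le\kappa(3\tau\rho+4b).$$
On the other hand, $\rho^2\le\|X^TX\gamma\|_\infty\|\gamma\|_1\le2\lambda\|\gamma\|_1$. The two inequalities imply $\|\gamma\|_1\le18\kappa^2\tau^2\lambda+8\kappa b$. Multiplying by $2\lambda$ and using $n\le Csm$ gives the second claim. □

For a target as in Proposition 2, thresholding $\beta^d$ at $\mu/2$ therefore misclassifies at most $36\kappa^2\lambda/(m\mu)$ variables, with probability at least $1-1/p-1/(128s)$.
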